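\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\EF}{\mathrm{EF}}
\newcommand{\EG}{\mathrm{EG}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Zero}{\mathit{Zero}}
\newcommand{\Succ}{\mathit{Succ}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\gJ}{\mathrel{\mathcal{J}}}
\newcommand{\gR}{\mathrel{\mathcal{R}}}
\newcommand{\gL}{\mathrel{\mathcal{L}}}

\title{Branching-Time Model Checking of Gap-Order Constraint Systems\\
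over Arbitrary Linear Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gap-order constraint systems (GCS) are usually interpreted over the integers,
where model checking is decidable for the CTL fragment EF and undecidable for
EG. Their constraints make sense in any linear order. For every fixed linear
order with finitely many colours, we determine which of EF, EG, CTL, CTL* and
the modal $\mu$-calculus have a decidable model checking problem.
EF is decidable iff the first-order theory of the order is.
EG, CTL and CTL* are decidable iff this theory is decidable and the order is
\emph{gap-bounded}: for each definable family of intervals, any interval that
contains sufficiently many non-overlapping members contains arbitrarily many.
The $\mu$-calculus is decidable iff the order is finite or
$\aleph_0$-categorical. The three conditions are different. In particular,
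there is a countable linear order over which CTL* model checking is decidable
but two-player reachability games are not.
\end{abstract}

\section{Introduction}

Programs with two integer variables already simulate Turing machines
\cite{Min67}. A common way to regain decidability is to forget arithmetic and
keep only the order. In a gap-order constraint system \cite{Rev93,BP14}, a step
is described by clauses $x-y\ge k$ with $k\ge0$, which relate old and new values
of the variables. A step can thus force two values far apart, but it cannot
force one to be the successor of the other.

Despite the minus sign, such a clause needs no arithmetic. It says that an
increasing chain of $k$ steps fits between $y$ and $x$. A GCS can therefore run
over any linear order, for instance over rational time stamps, ordinals, or
lexicographically ordered strings. The choice matters, since CTL model checking
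is undecidable over $\Z$ and decidable over $\Q$. We ask which property of the
order is responsible.

\paragraph{Previous work.}
Over the integers, \v{C}er\=ans \cite{Cer94} proved CTL model checking
undecidable, and Bozzelli and Pinchinat \cite{BP14} proved existential CTL* with
positive gap constraints PSPACE-complete. Our starting point is the work of Mayr
and Totzke \cite{MT16}, who placed the border inside CTL: the fragment EF is
decidable and the fragment EG is not. Over the rationals, quantifier elimination
yields decidability for finite-trace CTL* \cite{FMW22} and for $\mu$-calculi
\cite{KL19}. The reason is that only finitely many relations of each arity are
definable, which is to say that $\Q$ is $\aleph_0$-categorical.

General linear orders have been considered for problems without alternation.
Segoufin and Toru\'nczyk \cite{ST11} study linear-time verification. Grohe and
Schwandtner \cite{GS09} show that each Datalog program is uniformly bounded on
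the class of all linear orders. Satisfiability of CTL* with constraints is a
different problem, since there the model may be chosen freely, and it is
decidable even over $\Z$ \cite{CKL13}.

In finite model theory, unbounded inductions are known to correspond to
infinitely many types in a bounded number of variables \cite{DLW95}, and to give
access to arithmetic through Moschovakis' stage comparison theorem
\cite{Mos74,BK21}. Kolaitis \cite{Kol91} used game trees to separate stratified
Datalog from fixpoint logic.

\paragraph{Our contribution.}
We classify all linear orders $D$ with finitely many colours. The order is
fixed, and model checking asks whether some valuation satisfies a given formula
in a given control state.

\begin{center}
\begin{tabular}{lll}
\hline
Logic & Decidable over $D$ if and only if & \\
\hline
EF & $\Th(D)$ is decidable & Theorem~\ref{thm:ef}\\
EG, CTL, CTL* & $\Th(D)$ is decidable and $D$ is gap-bounded
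  & Theorem~\ref{thm:main}\\
$\mu$-calculus & $D$ is finite or $\aleph_0$-categorical & Theorem~\ref{thm:mu}\\
\hline
\end{tabular}
\end{center}

The second line is the main result. It says that, given a decidable theory, the
counter simulation of \cite{MT16} is the only obstacle to CTL* model checking,
provided one measures gaps in definable intervals instead of single steps. The
proof rests on a finiteness theorem: in a gap-bounded order, existential
formulae over any finite set of definable relations define only finitely many
relations of each arity (Theorem~\ref{thm:finite}). This does not imply
$\aleph_0$-categoricity. We construct an uncoloured order that satisfies the
second condition and violates the third (Theorem~\ref{thm:example}).

The other two lines use known methods. The first extends the well-quasi-order
arguments of \cite{Rev93,MT16} to colours, and for uncoloured orders it is
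essentially contained in \cite{GS09}. The third applies stage comparison to the
Ehrenfeucht--Fra\"iss\'e game on intervals. As applications, we obtain the
corresponding classifications for reachability games, for bisimilarity with
finite systems, and for transitive closure and fixpoint logic.

\section{Gap-Order Constraint Systems over Linear Orders}

An \emph{order} is a linear order partitioned into finitely many unary
predicates, called \emph{colours}. It is \emph{plain} if there is only one
colour. Throughout, $D$ is a non-empty order and $\Th(D)$ is its first-order
theory. \emph{Definable} means first-order definable without parameters. We call
$D$ \emph{$\aleph_0$-categorical} if each $D^n$ has finitely many definable
subsets. By the Ryll-Nardzewski theorem this is the usual notion, extended to
include finite orders.

An \emph{interval} $[a,b]$ always has endpoints $a<b$ in $D$. We write $(a,b)$
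for the possibly empty suborder strictly between them.

\begin{definition}[Gaps]
Let $I$ be a set of intervals and $a\le b$. The \emph{$I$-gap}
$\gap_I(a,b)\in\N\cup\{\infty\}$ is the supremum of all $m$ for which there are
\[
 a\le x_1<y_1\le x_2<y_2\le\dots\le x_m<y_m\le b
 \qquad\text{with all }[x_i,y_i]\in I .
\]
The order $D$ is \emph{gap-bounded} if for every definable $I$ there is
$N\in\N$ such that $\gap_I(a,b)\ge N$ implies $\gap_I(a,b)=\infty$.
\end{definition}

Thus only the finite gaps are required to be bounded. For $a\le b\le c$ we have
\begin{equation}\label{eq:subadd}
 \gap_I(a,c)\le\gap_I(a,b)+\gap_I(b,c)+1 .
\end{equation}
For $k\in\N$, the \emph{gap clause} $x-y\ge k$ states that $y\le x$ and
$\gap_I(y,x)\ge k$, where $I$ is the set of all intervals. Over $\Z$ this is its
usual meaning. A \emph{constraint} is a finite conjunction of gap clauses and
colour tests. Constraints can express $x<y$ and $x=y$, and every constraint is
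equivalent to an existential first-order formula.

\begin{definition}[GCS]
A \emph{gap-order constraint system} consists of a finite set $Q$ of control
states, variables $\bar x=x_1,\dots,x_n$, a finite set of actions, and finitely
many \emph{rules} $(q,a,\mathcal C,q')$. Here $q,q'\in Q$, $a$ is an action and
$\mathcal C(\bar x,\bar x')$ is a constraint. Over $D$, its configurations are
the elements of $Q\times D^n$. There is a step
$(q,\bar d)\xrightarrow{a}(q',\bar d')$ iff
$D\models\mathcal C(\bar d,\bar d')$ for some rule $(q,a,\mathcal C,q')$.
\end{definition}

A constant can be modelled by a colour with a single element, stored in a
variable that never changes. A set of configurations is \emph{definable} if its
section at every control state is.

\begin{example}\label{ex:orders}
Every $\aleph_0$-categorical order is gap-bounded, because the definable
relations $\gap_I(x,y)\ge m$ form a descending chain. The integers and the
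infinite ordinals are not gap-bounded.

It is not enough to look at ordinary gaps. Let $P$ be obtained from $\Q$ by
doubling each point, and consider $\Q+P+\Q+P+\cdots$. Every finite ordinary gap
is at most $1$. Now let $I$ contain $[x,y]$ iff $y$ has an immediate neighbour
and $x$ has none. Then $\gap_I$ takes every finite value.
\end{example}

\paragraph{Types.}
Fix the set of colours. Two possibly empty orders have the same \emph{$k$-type},
written $A\equiv_kB$, if they satisfy the same sentences of quantifier rank at
most $k$. The set $M_k$ of $k$-types is finite. For $a<b$ in
$D\cup\{-\infty,+\infty\}$, let $\tau_k(a,b)$ be the $k$-type of
$\{x\in D\mid a\le x<b\}$. We omit $k$ when it is clear. The relations
$\tau(x,y)=s$ are definable. We use the following standard facts
\cite{LL66,Ros82}, whose proofs are unaffected by colours.

\begin{enumerate}
\item[(T1)] Ordered sums preserve $\equiv_k$. Hence $M_k$ is a monoid under
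 concatenation, and $\tau(a,c)=\tau(a,b)\tau(b,c)$. Sums of copies indexed by
 $\N$, $-\N$ and $\Q$ induce operations $s^\omega$, $s^{\omega^*}$ and $s^\eta$.
 All these operations are computable, uniformly in $k$. The monoid is
 \emph{aperiodic}: $s^m=s^{m+1}$ for large $m$.
\item[(T2)] The relation $\equiv_0$ is trivial. We have $A\equiv_{k+1}B$ iff for
 every $x\in A$ there is $y\in B$ of the same colour with
 $A_{<x}\equiv_kB_{<y}$ and $A_{>x}\equiv_kB_{>y}$, and conversely.
\item[(T3)] For a first-order formula $\varphi$, every sufficiently large $k$ is
 \emph{adequate} in the following sense. If $a_1<\dots<a_r$ lists the entries of
 a tuple, then the truth of $\varphi$ on this tuple depends only on its order
 type and on $\tau(-\infty,a_1),\tau(a_1,a_2),\dots,\tau(a_r,+\infty)$.
\end{enumerate}

We also need Green's relations on a finite monoid $M$. Write $s\le_{\mathcal J}t$
if $s\in MtM$, and $s\gJ t$ for the induced equivalence. Write $s\gR t$ if
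$sM=tM$ and $s\gL t$ if $Ms=Mt$. The following is classical \cite{Pin86}.

\begin{enumerate}
\item[(G)] If $s\gJ t$, then $s\in tM$ implies $s\gR t$, and $s\in Mt$ implies
 $s\gL t$. If $M$ is aperiodic, then $s\gR t$ and $s\gL t$ together imply $s=t$.
\end{enumerate}

\section{Branching-Time Logics for GCS}

An \emph{atom} $\alpha$ is a control state, a gap clause, a colour test or
$\mathit{true}$. The modal $\mu$-calculus has the grammar
\[
 \psi::=\alpha\mid X\mid\neg\psi\mid\psi\wedge\psi\mid\psi\vee\psi\mid
 \dia{a}\psi\mid\mu X.\psi\mid\nu X.\psi ,
\]
where an even number of negations separates each variable from its binder. The
semantics is the usual one. We write $\Diamond\psi$ for $\bigvee_a\dia a\psi$
and put
\[
 \EF\psi=\mu X.\,\psi\vee\Diamond X,\qquad
 \EG\psi=\nu X.\,\psi\wedge\Diamond X,\qquad
 \mathrm E(\psi_1\mathrm U\psi_2)=\mu X.\,\psi_2\vee(\psi_1\wedge\Diamond X).
\]
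As in \cite{MT16}, the logics EF and EG have atoms, Boolean connectives, the
modalities $\dia a$, and the one operator after which they are named. CTL has
all three operators. CTL* further allows $\mathrm E\pi$ for any LTL formula
$\pi$ over state formulae.

Call a formula \emph{stratified} if negation is applied only to subformulae
without free fixpoint variables. All CTL formulae are stratified. So is the
standard translation of CTL* \cite{Dam94}: one turns $\pi$ into a B\"uchi
automaton, and states the existence of an accepted path by fixpoints whose
variables occur only under $\wedge$, $\vee$, $\Diamond$ and other binders.

For a fixed order $D$ and a fixed logic, \emph{model checking} is the following
problem.

\medskip
\begin{tabular}{ll}
\textsc{Input:} & A GCS, a control state $q$ and a closed formula $\psi$.\\
\textsc{Question:} & Is there $\bar d\in D^n$ with $(q,\bar d)\models\psi$?
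\end{tabular}
\medskip

This formulation needs no encoding of the elements of $D$. Over $\Z$ with a
colour for $0$, the formula can prescribe the initial valuation, so the problem
of \cite{MT16} is covered. All our model checking procedures in fact compute a
first-order definition of the set of satisfying configurations.

To evaluate first-order formulae inside a GCS we use the \emph{test system}
$\mathcal U_n$. It has $n$ variables and one control state $u$. For each $i$ it
has a rule with action $\mathit{guess}_i$ and constraint
$\bigwedge_{j\ne i}x_j'=x_j$. For each map $f$ from $\{1,\dots,n\}$ to itself it
has a rule with action $\mathit{sub}_f$ and constraint
$\bigwedge_ix_i'=x_{f(i)}$.

\begin{lemma}\label{lem:test}
Consider first-order formulae with variables among $x_1,\dots,x_n$.
\begin{enumerate}
\item From such a formula $\varphi$ one can compute a fixpoint-free formula
 $\varphi^\sharp$ that holds at $(u,\bar d)$ iff $D\models\varphi(\bar d)$.
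\item Let $R$ be the least fixpoint of such a formula $\delta(Y;x_1,\dots,x_r)$
 that is positive in the $r$-ary relation variable $Y$. If $\varphi$ may also
 mention $R$, the same holds with a $\mu$-calculus formula $\varphi^\sharp$. If
 $R$ occurs only positively, then the negation normal form of $\varphi^\sharp$
 contains no $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace $\exists x_i$ by $\dia{\mathit{guess}_i}$. For the second point, also
replace $Y(x_{f(1)},\dots,x_{f(r)})$ by $\dia{\mathit{sub}_f}Y$. On sets that
depend only on the first $r$ variables, $\delta^\sharp$ acts as $\delta$ does.
Hence $\mu Y.\delta^\sharp$ expresses $R(x_1,\dots,x_r)$, and other argument
lists are obtained with $\dia{\mathit{sub}_f}$.
\end{proof}

In particular, $\Th(D)$ reduces to model checking for each of our logics.

\section{Undecidability of EG Model Checking}

\begin{theorem}\label{thm:eg}
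If $D$ is not gap-bounded, then EG model checking over $D$ is undecidable.
\end{theorem}

We first turn a large finite gap into a long finite chain. Let $I$ be a
definable set of intervals and $a<b$. For $x,x'\in[a,b]$ put
\[
 F(x)=\{y\mid x\le y\le b,\ \gap_I(x,y)\ge1\},\qquad
 x\sim_{a,b}x'\iff F(x)=F(x').
\]
This equivalence is definable uniformly in $a,b$. Its classes are convex,
because $F(x)$ shrinks as $x$ grows.

\begin{lemma}\label{lem:classes}
If $g=\gap_I(a,b)$ is finite, then $\sim_{a,b}$ has finitely many classes, and
at least $g$.
\end{lemma}

\begin{proof}
Let $[x_1,y_1],\dots,[x_g,y_g]$ witness the gap. For $i<j$ we have
$y_i\in F(x_i)\setminus F(x_j)$, which gives $g$ classes.

Let $k$ be adequate for the formula $\gap_I(x,y)\ge1$ and let $s=|M_k|^2+1$.
Suppose that $z_1<\dots<z_s<c$ lie in $[a,b]$ and that the $z_i$ are pairwise
inequivalent. We claim that $\gap_I(z_1,c)\ge1$. Otherwise each $F(z_i)$ lies
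entirely above $c$. Two different indices $i,j$ have the same pair of types
$\tau(-\infty,z_i)$, $\tau(z_i,c)$. Then $\tau(z_i,y)=\tau(z_j,y)$ for all $y>c$,
so $F(z_i)=F(z_j)$ by (T3), a contradiction. By the claim, $sm+1$ classes force
$g\ge m$. Hence there are at most $s(g+1)$ classes.
\end{proof}

The second step follows \cite{MT16}: the system guesses each new counter value
and the formula rejects wrong guesses. We state it abstractly, since it is
needed again in Section~\ref{sec:mu}.

\begin{definition}
A \emph{counter} on $D$ is a family of partial functions
$\val_{\bar p}\colon D^r\to\N$, indexed by the tuples $\bar p$ over $D$ of some
fixed length, with relations $\Zero$ and $\Succ$ such that:
\begin{enumerate}
\item $\Zero(\bar p,\bar x)$ holds iff $\val_{\bar p}(\bar x)=0$.
\item If $\val_{\bar p}$ is defined on at least one of $\bar x,\bar y$, then
 $\Succ(\bar p,\bar x,\bar y)$ holds iff it is defined on both and
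 $\val_{\bar p}(\bar y)=\val_{\bar p}(\bar x)+1$.
\item For every $m$, some $\val_{\bar p}$ takes all the values $0,\dots,m$.
\end{enumerate}
\end{definition}

A \emph{machine} is a deterministic two-counter machine with two final
locations, one accepting and one rejecting, started with both counters zero.
Since these simulate Turing machines \cite{Min67}, no decidable set contains all
accepting machines and no rejecting one.

\begin{lemma}\label{lem:sim}
Let $D$ carry a counter whose relations are given by formulae as in
Lemma~\ref{lem:test}. From a machine one can compute a GCS, a control state
$q_0$, and formulae $\ok$ and $\mathit{acc}$ with the following properties.
\begin{enumerate}
\item If the machine accepts, then some $(q_0,\bar d)$ satisfies $\EG\,\ok$. If
 it rejects, then none does.
\item The machine accepts iff some $(q_0,\bar d)$ satisfies
 $\mathrm E(\ok\;\mathrm U\;(\ok\wedge\mathit{acc}))$.
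\end{enumerate}
Both formulae are built with $\wedge$, $\vee$ and diamonds from atoms and
instances of $\Zero^\sharp$ and $\Succ^\sharp$.
\end{lemma}

\begin{proof}
The variables are tuples $\bar p,\bar c_1,\bar c_2,\bar y$ and enough further
variables to write the following \emph{checks}, where $i\in\{1,2\}$:
\[
 \mathit{true},\quad
 \Zero(\bar p,\bar c_1)\wedge\Zero(\bar p,\bar c_2),\quad
 \Zero(\bar p,\bar c_i),\quad
 \Succ(\bar p,\bar y,\bar c_i),\quad
 \Succ(\bar p,\bar c_i,\bar y).
\]
The GCS contains the test system and a control state $(\ell,\kappa)$ for each
location $\ell$ and check $\kappa$. From $(\ell,\kappa)$, a rule with action
$\mathit{test}$ leads to $u$ and preserves all variables. Let $\mathcal C_i$ be
the constraint
$\bar p'=\bar p\wedge\bar c_{3-i}'=\bar c_{3-i}\wedge\bar y'=\bar c_i$.
The other rules from $(\ell,\kappa)$ have the action $\mathit{step}$.
\begin{itemize}
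\item If $\ell$ increments counter $i$ and continues at $\ell'$, there is a rule
 to $(\ell',\Succ(\bar p,\bar y,\bar c_i))$ with constraint $\mathcal C_i$.
\item Suppose $\ell$ continues at $\ell'$ when counter $i$ is zero, and otherwise
 decrements it and continues at $\ell''$. There is a rule to
 $(\ell',\Zero(\bar p,\bar c_i))$ that preserves all variables, and a rule to
 $(\ell'',\Succ(\bar p,\bar c_i,\bar y))$ with constraint $\mathcal C_i$.
\item If $\ell$ is accepting, there is a loop that preserves all variables.
\end{itemize}
Let $q_0$ pair the initial location with the check that both counters are zero.
Let $\mathit{acc}$ be the disjunction of the states with accepting location, and
\[
 \ok=\bigvee_{\ell,\kappa}\bigl((\ell,\kappa)\wedge\dia{\mathit{test}}\kappa^\sharp\bigr).
\]
Note that $\ok$ fails at $u$. Take a path from $q_0$ on which $\ok$ always holds.
By induction and the first two counter axioms, $\val_{\bar p}(\bar c_1)$ and
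$\val_{\bar p}(\bar c_2)$ stay defined and follow the computation of the machine.
The path is therefore finite if the machine rejects, and it visits
$\mathit{acc}$ only if the machine accepts. Conversely, an accepting computation
uses finitely many counter values. By the third axiom it is followed by such a
path for a suitable $\bar p$, and this path can then loop forever.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eg}]
Choose a definable $I$ with arbitrarily large finite gaps. For $x\in[a,b]$, let
$\val_{a,b}(x)$ be the number of $\sim_{a,b}$-classes below the class of $x$, if
this is finite. Let $\Zero(a,b,x)$ say that $x\sim_{a,b}a$, and let
$\Succ(a,b,x,y)$ say that the class of $y$ immediately follows that of $x$. Both
are first-order, and by Lemma~\ref{lem:classes} we obtain a counter. The formula
$\ok$ of Lemma~\ref{lem:sim} is then fixpoint-free, so $\EG\,\ok$ belongs to EG.
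A model checker would separate accepting from rejecting machines.
\end{proof}

\begin{remark}\label{rem:undef}
If $D$ is not gap-bounded, then some EG formula also denotes a set that is not
definable. Take a machine that decides by decrementing whether its second
counter is twice its first, and start it with the check $\mathit{true}$. For
points with defined values, $\EG\,\ok$ then says
$\val_{a,b}(c_2)=2\val_{a,b}(c_1)$. Fix $a,b$ for which the values $0,\dots,4m$
occur and a point $z$ of value $2m$, and set the auxiliary variables to $a$.
Points $c_1$ with the values $m+1,\dots,2m-1$ are related to $m-1$ different
sets of points $c_2>z$. By (T3), a first-order formula yields at most $|M_k|^2$
such sets, one for each pair $\tau(a,c_1),\tau(c_1,z)$.
\end{remark}

\section{Decidability of EF and CTL* Model Checking}

\subsection{Reachability in all orders}

For EF no assumption on gaps is needed, because constraints are existential.

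\begin{lemma}\label{lem:reach}
From a GCS and control states $q,q'$ one can compute an existential formula
$R_{q,q'}(\bar x,\bar y)$ which states, in every order with the given colours,
that $(q',\bar y)$ is reachable from $(q,\bar x)$.
\end{lemma}

\begin{proof}
Reachability in at most $m$ steps is expressed by an existential formula
$R^m_{q,q'}$. An existential prenex formula with $\ell$ variables holds of a
tuple iff it holds in some suborder with at most $\ell$ elements that contains
the tuple. So two existential formulae are equivalent in all orders iff they
have the same finite models, and this is decidable.

A finite order with marked tuples $\bar x,\bar y$ is a word, where each letter
gives a colour and a set of marks. Embeddings of marked orders are exactly
subword embeddings. The finite models of $R^m_{q,q'}$ form a set that is closed
under embeddings and grows with $m$. By Higman's lemma \cite{Hig52} these sets
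are eventually constant. We can therefore find $m$ such that $R^m_{q,q'}$ and
$R^{m+1}_{q,q'}$ are equivalent for all $q,q'$. Then $m$ steps always suffice.
\end{proof}

\begin{theorem}\label{thm:ef}
EF model checking over $D$ is decidable if and only if $\Th(D)$ is decidable.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:reach} lets us translate EF formulae inductively into first-order
formulae. The converse is Lemma~\ref{lem:test}.
\end{proof}

\subsection{Subdivisions of intervals}

The operators EG and EU restrict all intermediate configurations by an arbitrary
definable condition. Such conditions are not preserved by embeddings, so
Higman's lemma no longer applies. Instead we study which sequences of types can
be realised inside an interval.

In this subsection $D$ is gap-bounded, $k$ is fixed and $M=M_k$. For $a\le b$ in
$D$, define a language over the alphabet $M$ by
\[
 W(a,b)=\{\tau(x_0,x_1)\,\tau(x_1,x_2)\cdots\tau(x_{r-1},x_r)\mid
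 a=x_0<x_1<\dots<x_r=b\}.
\]
Here juxtaposition forms a word and is not evaluated in $M$. We call
$x_0,\dots,x_r$ a \emph{subdivision} and the intervals $[x_{i-1},x_i]$ its
\emph{steps}. We have $W(a,a)=\{\varepsilon\}$ and
$W(a,b)W(b,c)\subseteq W(a,c)$. For each word $w$, the relation $w\in W(x,y)$ is
definable.

Call a set of intervals \emph{small} if $W$ takes finitely many values on it,
and \emph{hereditary} if it is closed under subintervals.

\begin{lemma}\label{lem:greedy}
Let $H$ be hereditary, $I$ definable and $H\setminus I$ small. Then the
intervals in $H$ with finite $I$-gap form a small set.
\end{lemma}

\begin{proof}
Let $N$ exceed all finite $I$-gaps. Call a language \emph{basic} if it has the
form $K_0s_1K_1\cdots s_mK_m$, where $m<N$, each $s_j$ is a letter, and each
$K_j$ is $\{\varepsilon\}$ or a value of $W$ on $H\setminus I$. There are
finitely many basic languages. It suffices to show that $W(a,b)$ is a union of
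them whenever $[a,b]\in H$ has finite $I$-gap.

Take a subdivision $x_0,\dots,x_r$ of $[a,b]$. Put $i_0=0$, and let $i_{j+1}$ be
the least $i>i_j$ with $[x_{i_j},x_i]\in I$, as long as there is one. This ends
with some $i_m$, where $m<N$. For $j<m$ put
\[
 K_j=W(x_{i_j},x_{i_{j+1}-1}),\qquad s_{j+1}=\tau(x_{i_{j+1}-1},x_{i_{j+1}}),
\]
and put $K_m=W(x_{i_m},b)$. By the choice of the indices,
$K_0s_1K_1\cdots s_mK_m$ is basic. It contains the word of the subdivision and
is contained in $W(a,b)$.
\end{proof}

The next proposition is the core of the paper. Its outer induction on
$\mathcal J$-classes is a familiar device from factorization forests
\cite{Sim90}. The inner induction ensures that, in an interval with infinite
gap, every local pattern that occurs at all can be repeated freely.

\begin{proposition}\label{prop:small}
If $D$ is gap-bounded, then the set of all intervals is small.
\end{proposition}

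\begin{proof}
For a $\mathcal J$-class $J$ of $M$, let $H_J$ be the set of intervals whose type
is in $J$ or $\mathcal J$-above $J$. It is definable. It is also hereditary,
since the type of a subinterval is a factor of the type of the interval. We
show that $H_J$ is small, assuming this for all classes strictly above $J$.

\smallskip\noindent\emph{Step 1: thin intervals.}
Call an interval of $H_J$ \emph{long} if its type is in $J$, and \emph{short}
otherwise. Subintervals of short intervals are short, and by the induction
hypothesis the short intervals form a small set. Call an interval of $H_J$
\emph{thin} if its gap with respect to the long intervals is finite. We also
count degenerate pairs $[x,x]$ as thin.

By Lemma~\ref{lem:greedy}, $W$ takes finitely many values on thin intervals.
Thinness is definable because $D$ is gap-bounded. Finitely many languages can be
told apart by finitely many words. So for each language $K$, the relation
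``$[x,y]$ is thin and $W(x,y)=K$'' is definable. Moreover,
\begin{equation}\label{eq:thin}
 \text{an interval of $H_J$ that has a subdivision into short steps is thin,}
\end{equation}
since each of its long subintervals has a point of the subdivision in its
interior.

\smallskip\noindent\emph{Step 2: clusters.}
A \emph{cluster} is a quadruple $u<x\le y<v$ such that $[u,x]$, $[y,v]$ and
$[u,v]$ are long and $[x,y]$ is thin. Its \emph{kind} is the triple
$(\tau(u,x),W(x,y),\tau(y,v))$. By Step~1 there are finitely many kinds, and the
clusters of each kind form a definable set. The \emph{content} of an interval is
the set of kinds of the clusters inside it.

For a set $Z$ of kinds, let $H_{J,Z}$ be the hereditary set of intervals in $H_J$
whose content is a subset of $Z$. We prove by induction on $|Z|$ that $H_{J,Z}$
is small. Taking all kinds then gives the claim for $H_J$.

Let $I$ be the definable set of long intervals with content exactly $Z$. An
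interval in $H_{J,Z}\setminus I$ is short or has smaller content, so this set is
small. By Lemma~\ref{lem:greedy}, it remains to treat the intervals in $H_{J,Z}$
with infinite $I$-gap. We call these \emph{full}.

\smallskip\noindent\emph{Step 3: full intervals.}
To a full interval $[a,b]$ we assign the sets
\begin{align*}
 \mathit{First}(a,b)&=\{(W(a,y),\tau(y,v))\mid a\le y<v\le b,\
   [a,y]\text{ thin},\ [y,v]\text{ long}\},\\
 \mathit{Last}(a,b)&=\{(\tau(u,x),W(x,b))\mid a\le u<x\le b,\
   [u,x]\text{ long},\ [x,b]\text{ thin}\}.
\end{align*}
These take finitely many values. It therefore suffices to prove
$W(a,b)\subseteq W(a',b')$ for any two full intervals on which they agree.

Let $w$ be the word of a subdivision of $[a,b]$. Since $[a,b]$ is not thin,
\eqref{eq:thin} shows that some step is long. List the long steps as
$[y_0,x_1],[y_1,x_2],\dots,[y_{m-1},x_m]$, and put $x_0=a$ and $y_m=b$. Then
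\[
 w=w_0s_1w_1\cdots s_mw_m,\qquad s_i=\tau(y_{i-1},x_i)\in J,\qquad
 w_i\in W(x_i,y_i).
\]
Each $[x_i,y_i]$ is thin by \eqref{eq:thin}. For $0<i<m$, the quadruple
$(y_{i-1},x_i,y_i,x_{i+1})$ is thus a cluster, and its kind
$(s_i,W(x_i,y_i),s_{i+1})$ belongs to $Z$.

We now copy these pieces into $[a',b']$. Put $x_0'=a'$ and $y_m'=b'$. Since
$\mathit{First}$ and $\mathit{Last}$ agree, there are $y_0'<v_0'$ and $u_m'<x_m'$
in $[a',b']$ such that $[a',y_0']$ and $[x_m',b']$ are thin and
\[
 W(a',y_0')=W(a,y_0),\quad \tau(y_0',v_0')=s_1,\quad
 \tau(u_m',x_m')=s_m,\quad W(x_m',b')=W(x_m,b).
\]
Members of $I$ are long, so thin intervals have finite $I$-gap. As $[a',b']$ is
full, \eqref{eq:subadd} yields $y_0'<x_m'$ and $\gap_I(y_0',x_m')=\infty$. Choose
$m-1$ non-overlapping members of $I$ in $[y_0',x_m']$. Each has content $Z$, so
in the $i$-th one we can pick a cluster $(u_i',x_i',y_i',v_i')$ of kind
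$(s_i,W(x_i,y_i),s_{i+1})$.

For $1\le i\le m$ we now have $y_{i-1}'<x_i'$, and $[y_{i-1}',x_i']$ contains a
long interval. Indeed, it contains $[u_i',x_i']$ if $i<m$, it contains
$[y_{i-1}',v_{i-1}']$ if $i>1$, and it has infinite $I$-gap if $m=1$. It also
belongs to $H_J$, so its type $t_i$ is in $J$. It shares its left endpoint with
$[y_{i-1}',v_{i-1}']$, which has type $s_i$. Hence one of $s_i,t_i$ is a left
factor of the other, and $t_i\gR s_i$ by (G). It shares its right endpoint with
$[u_i',x_i']$, which also has type $s_i$, and so $t_i\gL s_i$. Aperiodicity gives
$t_i=s_i$. Since $w_i\in W(x_i',y_i')$ for all $i$, we conclude that
$w\in W(a',b')$.
\end{proof}

\subsection{Evaluating stratified formulae}

Let $\Phi$ be a finite set of first-order formulae. A formula is
\emph{$\Phi$-existential} if it has the form $\exists\bar z\,\beta$, where
$\beta$ is a Boolean combination of atomic formulae and of members of $\Phi$
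with arbitrary variables as arguments. The length of $\bar z$ is not bounded.

\begin{theorem}\label{thm:finite}
The following are equivalent for an order $D$.
\begin{enumerate}
\item $D$ is gap-bounded.
\item For every finite $\Phi$ and every $n$, only finitely many subsets of $D^n$
 are defined by $\Phi$-existential formulae.
\item For every formula $\epsilon(\bar x,\bar y,\bar p)$ there is $N$ such that,
 whenever a choice of $\bar p$ makes $\epsilon$ an equivalence relation with
 finitely many classes on some set of tuples, there are at most $N$ classes.
\end{enumerate}
\end{theorem}

In model-theoretic terms, the third condition says that $\Th(D)$ eliminates the
quantifier $\exists^\infty$ in all imaginary sorts.

\begin{proof}
$(1)\Rightarrow(2)$. Let $k$ be adequate for $\Phi$ and for the atomic formulae.
Extend $W$ to rays by
\[
 W(-\infty,b)=\bigcup_{x\le b}\tau(-\infty,x)\,W(x,b),\qquad
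 W(a,+\infty)=\bigcup_{y\ge a}W(a,y)\,\tau(y,+\infty).
\]
By Proposition~\ref{prop:small}, these also take finitely many values. To an
$n$-tuple with entries $a_1<\dots<a_r$ assign its order type and the languages
\[
 W(-\infty,a_1),\ W(a_1,a_2),\ \dots,\ W(a_r,+\infty).
\]
This partitions $D^n$ into finitely many classes. Let $\bar d,\bar d'$ lie in the
same class and let $\bar c$ be any tuple. Working segment by segment, we find
$\bar c'$ such that $\bar d\bar c$ and $\bar d'\bar c'$ have the same order type
and the same $k$-types between consecutive entries and on both rays. By (T1) and
(T3), they satisfy the same Boolean combinations $\beta$. So every
$\Phi$-existential set is a union of classes.

$(2)\Rightarrow(3)$. For each $m$, the statement that $\epsilon$ has $m$ pairwise
inequivalent tuples in its domain is an $\{\epsilon\}$-existential formula in
$\bar p$. If infinitely many finite numbers of classes occur, these formulae
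define infinitely many sets.

$(3)\Rightarrow(1)$ follows from Lemma~\ref{lem:classes}.
\end{proof}

\begin{theorem}\label{thm:main}
For each of EG, CTL, CTL* and the stratified $\mu$-calculus, model checking over
$D$ is decidable if and only if $\Th(D)$ is decidable and $D$ is gap-bounded.
Moreover, if $D$ is gap-bounded, then every closed stratified formula denotes a
definable set, and a definition is computable with an oracle for $\Th(D)$.
\end{theorem}

\begin{proof}
Both conditions are necessary already for EG, by Lemma~\ref{lem:test} and
Theorem~\ref{thm:eg}. All four logics translate into stratified formulae, so it
remains to prove the last sentence.

We use induction on the nesting depth of negation. The maximal subformulae of
the form $\neg\psi'$ are closed, so we can compute first-order definitions for
them, one for each control state. Let $\Phi$ be the set of these definitions.
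Let $\mathcal E$ consist of the sets of configurations whose sections are all
$\Phi$-existential. By Theorem~\ref{thm:finite}, $\mathcal E$ is finite. It
contains the empty set and the denotations of the atoms and of the formulae
$\neg\psi'$. It is effectively closed under union and intersection, and also
under $\dia a$, since constraints are existential.

Now evaluate the remaining, negation-free part of the formula by structural
induction, with free fixpoint variables ranging over $\mathcal E$. For a
fixpoint, iterate from the empty or the full set. The approximants form a
monotone sequence in $\mathcal E$, which becomes constant after finitely many
steps. The oracle detects when this happens. The value reached is the least,
respectively greatest, fixpoint among all sets of configurations, and it lies in
$\mathcal E$.
\end{proof}

With Remark~\ref{rem:undef} we also get a version without computability
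assumptions: all CTL* formulae denote definable sets in all GCS over $D$ if and
only if $D$ is gap-bounded.

\section{Model Checking the $\mu$-Calculus}\label{sec:mu}

\subsection{A characterization by categoricity}

A fixpoint whose variable occurs under both diamonds and boxes can add a
quantifier alternation in every round. This is enough to play the
Ehrenfeucht--Fra\"iss\'e game. Let
\[
 X_m=\{(a,b,c,d)\mid a<b,\ c<d,\ (a,b)\not\equiv_m(c,d)\}.
\]
Let $\sigma(a,b,c,d)$ say that there is $x\in(a,b)$ such that every $y\in(c,d)$
of the same colour satisfies $X(a,x,c,y)\vee X(x,b,y,d)$. Let $\Gamma$ be the
operator on subsets $X$ of $D^4$ given by
\[
 X(a,b,c,d)\ \vee\ \bigl(a<b\wedge c<d\wedge(\sigma(a,b,c,d)\vee\sigma(c,d,a,b))\bigr).
\]
This formula is positive in $X$, and $X\subseteq\Gamma(X)$. By (T2),
$X_0=\emptyset$ and $X_{m+1}=\Gamma(X_m)$.

For plain orders, the decidability of $\aleph_0$-categorical theories goes back
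to Rosenstein (see \cite{Ros82}). We include a direct argument.

\begin{lemma}\label{lem:cat}
$D$ is $\aleph_0$-categorical iff $X_m=X_{m+1}$ for some $m\in\N$. In that case
$\Th(D)$ is decidable.
\end{lemma}

\begin{proof}
The sets $X_m$ are definable and increasing, which gives one direction. Suppose
that $X_m=X_{m+1}$. Then the sequence is constant from $m$ on, so the orders
$(a,b)$ have finitely many complete theories. The same holds for rays. Indeed,
if $a,a'<c$ and $(a,c)$, $(a',c)$ have the same theory, then so do
$(a,+\infty)$ and $(a',+\infty)$, and any finitely many non-maximal points have
a common strict upper bound $c$. Left rays are symmetric.

The \emph{profile} of a tuple consists of its order type, its colours, and the
theories of the open segments into which it cuts $D$. The finitely many theories
of segments are told apart by their $k$-types for some $k$. By (T2), the theory
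of a segment therefore determines the triples (left theory, colour, right
theory) into which a point can split it. A finite table thus yields, from the
profile of a tuple, the profiles of its one-point extensions. By induction, the
truth of a formula depends only on the profile and can be computed from the
table. There are finitely many profiles of each length, so both claims follow.
\end{proof}

\begin{theorem}\label{thm:mu}
Model checking the $\mu$-calculus over $D$ is decidable if and only if $D$ is
$\aleph_0$-categorical. Otherwise it is undecidable already for formulae in
negation normal form without $\nu$.
\end{theorem}

\begin{proof}
If $D$ is $\aleph_0$-categorical, the definable sets of configurations form a
finite Boolean algebra closed under $\dia a$. Equality in it is decidable by
Lemma~\ref{lem:cat}, so all fixpoints can be computed by iteration.

Otherwise $X_0\subsetneq X_1\subsetneq\cdots$, and we use the stages as counter
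values. Continue the iteration of $\Gamma$ through the ordinals. For $t\in D^4$,
let $|t|$ be the least $\alpha$ with $t\in X_{\alpha+1}$, or $\infty$ if there is
none. Write $s\preceq t$ if $|s|\ne\infty$ and $|s|\le|t|$. By the stage
comparison theorem \cite{Mos74}, $\preceq$ is the least fixpoint of the positive
operator
\[
 Y\ \mapsto\ \bigl\{(s,t)\bigm| s\in\Gamma\bigl(\{s'\mid
 t\notin\Gamma(\{t'\mid(s',t')\notin Y\})\}\bigr)\bigr\}.
\]
To check this, we show that its stages are
$Y_\alpha=\{(s,t)\mid |s|<\alpha,\ |s|\le|t|\}$. For $Y=Y_\alpha$, the innermost
set is $D^4$ if $|s'|\ge\alpha$, and $X_{|s'|}$ otherwise. So the middle set is
$X_{\min(\alpha,|t|)}$, and the result is $Y_{\alpha+1}$. Limit stages are
unions.

Put $\val(t)=|t|$ whenever this is finite, with no parameters, and define
\begin{align*}
 \Zero(t)&\iff t\in\Gamma(\emptyset),\\
 \Succ(s,t)&\iff s\preceq s\ \wedge\ t\notin\Gamma(\{t'\mid s\not\preceq t'\})
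   \ \wedge\ t\in\Gamma(\{t'\mid t'\preceq s\}).
\end{align*}
If $|s|=\alpha\neq\infty$, the two arguments of $\Gamma$ in the second line are
$X_\alpha$ and $X_{\alpha+1}$. So $\Succ(s,t)$ says that $|s|\ne\infty$ and
$|t|=|s|+1$. Every natural number is a value, hence this is a counter. Since
$\preceq$ occurs only positively in its definition, Lemma~\ref{lem:test}(2) and
Lemma~\ref{lem:sim}(2) reduce acceptance of machines to model checking formulae
of the stated form.
\end{proof}

\subsection{An order that separates CTL* from the $\mu$-calculus}

The integers separate Theorem~\ref{thm:ef} from Theorem~\ref{thm:main}. To
separate Theorem~\ref{thm:main} from Theorem~\ref{thm:mu}, we use densely nested
brackets. Each level of nesting will be definable, but no single formula can
count the brackets of high level between two points.

Let $h$ assign a colour to every $n\in\N$, and let $p_n$ be a single point of
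colour $h(n)$. Define
\[
 A_0=\emptyset,\qquad B_n=p_n+A_n+p_n,\qquad A_{n+1}=\sum_{q\in\Q}B_n .
\]
Copies of $p_n$ are said to have \emph{level} $n$. From $\Q\cong\Q+1+\Q$ we get
$A_{n+1}\cong A_{n+1}+B_n+A_{n+1}$. Hence the countable order
\[
 \B_h=\cdots+p_2+A_2+p_1+A_1+B_0+A_1+p_1+A_2+p_2+\cdots
\]
is an increasing union of convex copies of $B_0,B_1,B_2,\dots$. We write $\B$
for the plain version.

The following calculation uses standard identities for types of countable orders
(cf.\ \cite{CCP18}).

\begin{lemma}\label{lem:stable}
For every $k$ there are $n_0\ge1$ and an idempotent $e\in M_k$ such that, for all
$n\ge n_0$, both $A_n$ and $A_n+p_n+A_n$ have $k$-type $e$.
\end{lemma}

\begin{proof}
Let $e_n$ be the type of $A_n$. For $n\ge1$ we have
$e_n=e_ne_n=e_n^\omega=e_n^{\omega^*}$, since the corresponding sums of copies of
$\Q$ are isomorphic to $\Q$. Also $e_{n+1}\le_{\mathcal J}e_n$, so all $e_n$ from
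some $n_0\ge1$ on are $\mathcal J$-equivalent.

Fix $n\ge n_0$. Write $e=e_n$ and $f=e_{n+1}$, and let $p$ be the type of $p_n$.
Then $f=fpepf$. For $u=fpe$ and $v=epf$ this gives $uv=f$. The element $vu$ lies
in $eMe$ and is a factor of $f=uvuv$. So $vu\gJ e$, and $vu=e$ by (G). Therefore
\[
 f=(uv)^\omega=u(vu)^\omega=ue=u,\qquad
 f=(uv)^{\omega^*}=(vu)^{\omega^*}v=ev=v .
\]
It follows that $e=vu=f$, and then $e=u=epe$.
\end{proof}

\begin{theorem}\label{thm:example}
Every $\B_h$ is gap-bounded and not $\aleph_0$-categorical. The plain order $\B$
has a decidable theory. Hence over $\B$, model checking is decidable for CTL*
and undecidable for the $\mu$-calculus.
\end{theorem}

\begin{proof}
\emph{Categoricity.} In the suborder of points of level at least $n$, the points
with an immediate neighbour are exactly those of level $n$. By induction every
level is definable, so $\B_h$ has infinitely many definable subsets.

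\smallskip\noindent\emph{Decidability.}
In the plain case, let $p$ be the $k$-type of a point. Compute the types
$e_{n+1}=(pe_np)^\eta$ until $e_{n+1}=e_n$ for some $n\ge1$. This happens by
Lemma~\ref{lem:stable}, and the sequence is constant from then on. The $k$-type
of $\B$ is $(pe_n)^{\omega^*}\,pe_np\,(e_np)^\omega$, which is computable by
(T1).

\smallskip\noindent\emph{Gaps.}
By induction on $n$, the part of $B_n$ strictly above a given point is empty or
has the form $A_i+p_i+\dots+A_n+p_n$. The part below a point is described
symmetrically. Given $a<b$ in $\B_h$, consider the smallest block $B_n$ of the
construction that contains both. We find that
\begin{equation}\label{eq:shape}
 (a,b)=A_i+p_i+\dots+A_{n-1}+p_{n-1}+A_n+p_{n-1}+A_{n-1}+\dots+p_j+A_j
\end{equation}
for some $i,j\le n$.

Let $I$ be a definable set of intervals and let $k_0$ be adequate for its
definition. Take $n_0$ and $e$ from Lemma~\ref{lem:stable} for $k=k_0+2$. Suppose
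that $\gap_I(a,b)$ is finite. We show that it is at most $4n_0+4$.

First, no summand $A_m$ in \eqref{eq:shape} contains a member of $I$.
Translations of the index set $\Q$ induce automorphisms of this summand, which
extend by the identity to $\B_h$. They would move such a member to infinitely
many disjoint positions in $(a,b)$.

Next, if $n\ge n_0$, let $E$ be the convex part of \eqref{eq:shape} formed by the
displayed $A_m$ and $p_m$ with $m\ge n_0$. We claim that $E$ contains no member
of $I$ either. Suppose that $[x,y]\subseteq E$ is one. Cut the index sets of the
first and last summands of $E$ at irrational numbers to obtain
\[
 E=E_1+E_2+E_3+E_4 ,
\]
where $E_1$ and $E_2$ lie in the first summand, $E_4$ lies in the last, and
$x,y\in E_3$. All four parts have $k$-type $e$ by Lemma~\ref{lem:stable}.
Applying (T2) twice, we find $x'<y'$ in $E_2$ that cut $E_2$ into pieces of the
same $k_0$-types as those into which $x,y$ cut $E_3$. Within $E$, the parts to
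the left and to the right of $E_2$ have type $e$, and the same is true for $E_3$.
By (T3), $[x',y']\in I$. This interval lies in one summand, which we have
excluded.

Consequently every member of $I$ inside $[a,b]$ contains $a$, $b$, or one of the
at most $2n_0$ displayed points $p_m$ with $m<n_0$. Each point lies in at most
two intervals of a non-overlapping family, which gives the bound. The last claim
of the theorem follows from Theorems~\ref{thm:main} and~\ref{thm:mu}.
\end{proof}

\begin{remark}
The levels are effectively definable, so $h$ is computable from $\Th(\B_h)$. A
non-computable $h$ with two colours thus gives a gap-bounded order with an
undecidable theory. Together with $\Z$, this shows that the two conditions of
Theorem~\ref{thm:main} are independent.
\end{remark}

\section{Applications}

A \emph{reachability game} is a GCS whose control states are divided between Eve
and Adam, together with a target state. The owner of the current state chooses a
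step, and a player who cannot move loses. Eve wins when the target is reached,
and Adam wins all infinite plays that avoid it. The question is whether Eve has
a winning strategy from some configuration with a given control state.

\begin{theorem}
Reachability games over $D$ are decidable if and only if $D$ is
$\aleph_0$-categorical. In particular, they are undecidable over $\B$.
\end{theorem}

\begin{proof}
Eve's winning region is expressible in the $\mu$-calculus, which gives one
direction. For the other, take a GCS and a formula in negation normal form
without $\nu$. In the usual evaluation game \cite{BW18}, Eve loses every infinite
play. This game is played on a GCS whose control states pair a control state
with a subformula. At a gap clause or colour test $\alpha$, Eve has a single
rule, guarded by $\alpha$, to the target. At $\neg\alpha$, Adam has a single
rule, guarded by $\alpha$, to a state where Eve cannot move. All other literals
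are decided by the control state. Theorem~\ref{thm:mu} now applies.
\end{proof}

Mayr and Totzke derive from their EF result that bisimilarity between integer
GCS and finite systems is decidable. Over $D$, we ask whether some configuration
with a given control state is strongly (or weakly) bisimilar to a given state of
a finite labelled transition system.

\begin{theorem}
Each of these two problems is decidable over $D$ if and only if $\Th(D)$ is
decidable.
\end{theorem}

\begin{proof}
Let $f$ be a state of a system with $m$ states. By \cite{JKM01}, a state $g$ of
any system is bisimilar to $f$ iff $g$ is $m$-step bisimilar to $f$ and every
state reachable from $g$ is $m$-step bisimilar to some state of the finite
system. By Lemma~\ref{lem:reach}, this condition is effectively first-order. The
same lemma, applied to the silent rules alone, defines the weak steps and so
covers weak bisimilarity.

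Conversely, take a prenex sentence with $r$ quantifiers. Build a GCS without
silent actions that chooses $x_1,\dots,x_r$ in turn and then stops, where each
action announces the order type and colours of the values chosen so far. Its
initial configurations are all bisimilar to one finite tree, and the sentence is
a Hennessy--Milner property of that tree. With a decision procedure for
bisimilarity we can find such a tree by enumeration and evaluate the sentence.
\end{proof}

Our results also have a purely logical form.

\begin{theorem}
The theory of $D$ in transitive closure logic is decidable if and only if
$\Th(D)$ is decidable and $D$ is gap-bounded. Its theory in least fixpoint logic
is decidable if and only if $D$ is $\aleph_0$-categorical.
\end{theorem}

\begin{proof}
For first-order $\varphi(\bar x,\bar y,\bar p)$, reachability in at most $m$
$\varphi$-steps is $\{\varphi\}$-existential. In a gap-bounded order these
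relations stabilize by Theorem~\ref{thm:finite}, so transitive closures can be
eliminated from the inside out using $\Th(D)$. In an $\aleph_0$-categorical
order the same works for least fixpoints, by Lemma~\ref{lem:cat}.

For the converses, both logics contain first-order logic. The condition of
Lemma~\ref{lem:sim}(2) is a sentence of transitive closure logic for the counter
of Theorem~\ref{thm:eg}, and a sentence of least fixpoint logic for the counter
of Theorem~\ref{thm:mu}.
\end{proof}

\section{Conclusion and Open Questions}

With respect to the logics considered here, a finitely coloured linear order
with a decidable theory behaves in one of three ways. Over orders like $\Z$,
only EF is decidable. Over orders like $\B$, all of CTL* is decidable but the
$\mu$-calculus is not. Over orders like $\Q$, the $\mu$-calculus is decidable as
well. In particular, no such order separates EG from CTL*.

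The termination argument of Theorem~\ref{thm:main} gives no complexity bound,
and we do not know the complexity of CTL model checking over $\B$. It would also
be useful to have a structural description of the gap-bounded orders, comparable
to Rosenstein's description of the $\aleph_0$-categorical ones by finite sums
and shuffles. Finally, Lemma~\ref{lem:classes} and Proposition~\ref{prop:small}
both use linearity, and we leave open what replaces gap-boundedness when the
data domain is a tree.

\end{document}
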